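\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{A Globally and Superlinearly Convergent\\ Multi-Parameter ADMM Algorithm for Degenerate Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a rule for the per-constraint penalties of ADMM under which the method converges superlinearly, from every starting point, on every solvable convex quadratic program. We need no rank condition, strict complementarity, positive definiteness or uniqueness, and we do not assume that the active set is identified. The error after $k$ iterations is $e^{-\Omega(k^2)}$ if the range of the penalties grows geometrically, and doubly exponentially small under a faster schedule. The first of these rates was known for box constraints and a positive definite Hessian, conditionally on identification. We show by an example that this condition cannot be dropped for the multiplicative rule used there. For general convex objectives we obtain global convergence and superlinear bounds on the best residual.
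\end{abstract}

\section{Introduction}

The Alternating Direction Method of Multipliers (ADMM) is widely used for the quadratic programs (QPs) of Model Predictive Control (MPC)~\cite{boyd,osqp}. Its weak point is the time it takes to reach high accuracy. Recent solvers address this by giving each constraint its own penalty, which is raised while the constraint is active and lowered while it is not~\cite{superadmm,zj1,zj2}. Zaupa and Johansson~\cite[Theorem~1]{zj1} proved the rate $e^{-\Omega(k^2)}$ for one such rule. Their theorem concerns box constraints and a positive definite Hessian, and it assumes that the iterates stay near a solution and that the multipliers eventually have the optimal signs. MPC problems, however, often have dependent or weakly active constraints, and the assumptions on the iterates cannot be checked in advance.

In this paper, we remove all of these hypotheses by changing the penalty rule. The ADMM iteration itself is left as it is. In the new rule, a constraint that changes status temporarily receives a neutral penalty. We prove the following.
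\begin{itemize}
\item On every solvable convex QP or linear program, and for the smooth objectives of~\cite{zj1} under arbitrary linear constraints, the primal and dual errors are $e^{-\Omega(k^2)}$ from every starting point. The penalties stay in $[\beta^{-k},\beta^k]$ for a chosen $\beta>1$. A wider range gives errors $e^{-\Omega(2^k)}$.
\item On the problems considered in~\cite{zj1}, with or without strict complementarity, the coefficient of $k^2$ is the best that any rule with this penalty range can guarantee. A residual-based schedule gives Q-quadratic convergence of the residuals.
\item For an arbitrary convex objective with a bounded primal-dual solution set, the iterates converge, and the best residual decays at any prescribed rate under a suitable schedule. A checkpoint removes the boundedness assumption.
\end{itemize}
We also examine the rule of~\cite{zj1} itself. Its conditional rate extends to arbitrary constraint matrices and to semidefinite QPs. Without the sign assumption, it can converge only linearly from points arbitrarily close to the solution.

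Section~\ref{sec:background} fixes notation and reviews earlier rules. Section~\ref{sec:rule} contains the new rule, the counterexample and the convergence analysis. Section~\ref{sec:impl} discusses cost and clipping, and Section~\ref{sec:conclusion} lists open questions.

\section{Background}\label{sec:background}

\subsection{Model Predictive Control}

We study the problem
\begin{equation}\label{eq:prob}
\minimize_{w,z}\ f(w)\quad\text{subject to}\quad Gw=z,\quad z\in[a,b],
\end{equation}
where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, and $G\in\mathbb R^{m\times n}$. Infinite bounds and equalities $a_i=b_i$ are allowed. In condensed linear MPC, $f$ is quadratic. In the sparse formulation, $f$ is a quadratic plus the indicator function of the dynamics. Both are \emph{piecewise linear-quadratic}: the domain is a finite union of polyhedra, on each of which $f$ is a polynomial of degree at most two.

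\subsection{ADMM}

Given positive definite diagonal matrices $\rho^{(k)}$, ADMM computes
\begin{equation}\label{eq:admm}
\begin{aligned}
w^{(k+1)}&\in\arg\min_w\ f(w)+\tfrac12\|Gw-z^{(k)}+(\rho^{(k)})^{-1}y^{(k)}\|^2_{\rho^{(k)}},\\
z^{(k+1)}&=\Pi_{[a,b]}\big(Gw^{(k+1)}+(\rho^{(k)})^{-1}y^{(k)}\big),\\
y^{(k+1)}&=y^{(k)}+\rho^{(k)}(Gw^{(k+1)}-z^{(k+1)}).
\end{aligned}
\end{equation}
The state of the iteration is $u=(z,y)$, and we write $\|u\|_\rho^2=\sum_i(\rho_iz_i^2+y_i^2/\rho_i)$. Norms without a subscript are Euclidean. We define the residuals
\begin{equation}\label{eq:res}
p^{(k+1)}=(\rho^{(k)})^{-1}(y^{(k+1)}-y^{(k)}),\qquad
d^{(k+1)}=\rho^{(k)}(z^{(k+1)}-z^{(k)}),
\end{equation}
and $r^{(k)}=\|(p^{(k)},d^{(k)})\|$. The usual primal and dual residuals are $p^{(k)}$ and $G^\top d^{(k)}$.

Let $N(z)$ be the normal cone of $[a,b]$ at $z$, and let $\Gamma=\{(z,y):z\in[a,b],\ y\in N(z)\}$. Thus, on $\Gamma$, $y_i>0$ forces $z_i=b_i$ and $y_i<0$ forces $z_i=a_i$. Given~\eqref{eq:res}, the step~\eqref{eq:admm} is equivalent to requiring that the new iterate and its residuals satisfy
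\begin{equation}\label{eq:kkt}
(z,y)\in\Gamma,\qquad Gw=z+p,\qquad -G^\top(y+d)\in\partial f(w).
\end{equation}
The primal-dual solutions of~\eqref{eq:prob} are the solutions of~\eqref{eq:kkt} with $p=d=0$. We denote by $\mathcal S$ the set of their components $(z,y)$, and by $\mathcal W$ the set of their components $w$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The set $\mathcal S$ is nonempty, and the minimum in the $w$-update is attained for all $z$, $y$ and $\rho$.
\end{assumption}

Any two points of $\Gamma$ satisfy
\begin{equation}\label{eq:mono1}
(z_i-z_i')(y_i-y_i')\ge0\quad\text{for all }i.
\end{equation}
By monotonicity of $\partial f$, any two instances of~\eqref{eq:kkt} satisfy
\begin{equation}\label{eq:mono2}
\langle y+d-y'-d',\ z+p-z'-p'\rangle\le0 .
\end{equation}
Let $k\ge1$, and apply~\eqref{eq:mono2} to iterate $k+1$ and a point $u^\star\in\mathcal S$. The terms $\langle y^{(k+1)}-y^\star,z^{(k+1)}-z^\star\rangle$ and $\langle d^{(k+1)},p^{(k+1)}\rangle$ are nonnegative by~\eqref{eq:mono1}. Dropping them leaves $\langle u^{(k+1)}-u^\star,u^{(k+1)}-u^{(k)}\rangle_{\rho^{(k)}}\le0$, which is the standard inequality~\cite{boyd}
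\begin{equation}\label{eq:fejer}
\|u^{(k+1)}-u^\star\|^2_{\rho^{(k)}}+\|u^{(k+1)}-u^{(k)}\|^2_{\rho^{(k)}}\le\|u^{(k)}-u^\star\|^2_{\rho^{(k)}} .
\end{equation}
In particular, if the penalty is constant, then $u^{(k)}$ is bounded and $r^{(k)}\to0$.

\subsection{Adaptive ADMM}

The rule analyzed in~\cite{zj1} has parameters $\alpha\in(0,1]$, $0<\mu_1<1<\mu_2$ and $\eta>0$, and reads
\begin{equation}\label{eq:old}
\rho_i^{(k)}=\rho_i^{(k-1)}\cdot
\begin{cases}
\max\{\sqrt{\phi_i},\mu_2\}^\alpha&\text{if }y_i^{(k)}\ne0,\\
\min\{\sqrt{\phi_i},\mu_1\}^\alpha&\text{if }y_i^{(k)}=0,
\end{cases}
\qquad
\phi_i=\frac{\max\{\eta,|p_i^{(k)}|\}}{\max\{\eta,|d_i^{(k)}|\}} .
\end{equation}
A multiplicative per-constraint rule had been proposed by Verheijen \emph{et al.}~\cite{superadmm}, who observed superlinear convergence numerically.

The closest later work is~\cite{zj2}, which treats bounded penalties on strongly convex QPs with $G$ of full row rank. It proves global convergence when the updates are sufficiently infrequent. Under strict complementarity it also proves finite identification, followed by linear convergence with a factor that can be made arbitrarily small.

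Several related ideas are older. Growing penalties give superlinear convergence in the method of multipliers~\cite{rockafellar}. An ADMM step with very large and very small penalties is a regularized form of a primal-dual active-set step~\cite{hik}, or of the polishing step in OSQP~\cite{osqp}. For monotone complementarity problems, Dan \emph{et al.}~\cite{dyf} obtained superlinear convergence without uniqueness or nondegeneracy. They combine the proximal point method with an auxiliary system built from an estimate of the degenerate indices. Our aim is to reach such a guarantee through the choice of $\rho^{(k)}$ alone.

\section{Three-level multi-parameter ADMM}\label{sec:rule}

The rule takes a schedule of numbers $T_k>1$, $k\ge1$, which may depend on the iterates computed so far. It stores a level $t$ and a reference residual $\bar r$. Initially $t=\bar r=1$ and $\rho^{(0)}=I$. Once iterate $k\ge1$ is available, we collect the constraints whose status disagrees with their penalty:
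\[
\mathbb F^{(k)}=\{i:\rho_i^{(k-1)}>1,\ y_i^{(k)}=0\}\cup\{i:\rho_i^{(k-1)}<1,\ y_i^{(k)}\ne0\}.
\]
We then apply the first of the following cases whose condition holds.
\begin{itemize}
\item[(R1)] If $\mathbb F^{(k)}\neq\emptyset$ and $\sqrt t\,r^{(k)}>\bar r$, set $\rho_i^{(k)}=1$ for $i\in\mathbb F^{(k)}$ and keep the other penalties.
\item[(R2)] If $\sqrt t\,r^{(k)}\le1$, set $t\leftarrow T_k$ and $\bar r\leftarrow r^{(k)}$. Then set $\rho_i^{(k)}=t$ if $y_i^{(k)}\ne0$, and $\rho_i^{(k)}=1/t$ if $y_i^{(k)}=0$.
\item[(R3)] Otherwise, set $\rho^{(k)}=I$.
\end{itemize}
We say that a \emph{round} starts whenever (R2) is applied, and we denote these iterations by $k_1<k_2<\cdots$. Note that $\bar r\le1$ at all times.

A round begins by trusting the current active set. Case (R1) withdraws this trust from individual constraints, and case (R3) falls back on ordinary ADMM. A neutral penalty remains neutral until the next round. This is what prevents a weakly active constraint from disturbing a round more than once.

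\subsection{Comparison with the multiplicative rule}

Under~\eqref{eq:old}, a constraint that keeps changing status can have its increases and decreases cancel. The following example satisfies every hypothesis of~\cite[Theorem~1]{zj1} except the one on the signs of $y^{(k)}$.

\begin{proposition}\label{prop:example}
Fix $\alpha$ and $\eta$, and let $\mu_2=1/\mu_1>1$ be sufficiently close to $1$. There is a symmetric positive definite $H\in\mathbb R^{16\times16}$ with the following property. For $f(w)=\frac12w^\top Hw$, $G=I$ and $[a,b]=[-1,0]^{16}$, rule~\eqref{eq:old} has trajectories that start arbitrarily close to the solution $0$, never settle on an active set, and satisfy
\[
\|w^{(k+1)}\|=\tfrac18\|w^{(k)}\|>0\quad\text{for all }k\ge1 .
\]
\end{proposition}

\begin{proof}
We prescribe the trajectory and then construct $H$. Put $\beta=\mu_2^\alpha$, $\tau=\beta-1$ and $\lambda=1/8$. Let $P$ be the cyclic shift $(Pv)_i=v_{i+1}$ on $\mathbb R^8$, and set
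\[
\mathsf y=(2,6,8,5,0,0,0,0),\quad \mathsf s=(0,0,0,0,\tau,1,\tau,\tau),\quad
\varrho=(\beta,\beta^2,\beta^3,\beta^4,\beta^3,\beta^2,\beta,1).
\]
Products and inverses of vectors are taken entrywise. For $\theta>0$ define
\[
y^{(k)}=\theta\lambda^k(P^k\mathsf y,P^k\mathsf s),\quad
z^{(k)}=-\theta\lambda^k(P^k\mathsf s,P^k\mathsf y),\quad
\rho^{(k)}=\diag(P^k\varrho,P^k\varrho^{-1}).
\]
For small $\theta$, all pairs $(z^{(k)},y^{(k)})$ lie in $\Gamma$ and all residuals~\eqref{eq:res} are below $\eta$, so that $\phi_i=1$. The ratio $\rho_i^{(k)}/\rho_i^{(k-1)}$ equals $\beta$ where $y_i^{(k)}\neq0$ and $1/\beta$ elsewhere. Hence~\eqref{eq:old} holds. The support of $y^{(k)}$ changes at every step.

Now let
\[
\mathsf g=\lambda P\mathsf y+\varrho(\mathsf s-\lambda P\mathsf s),\qquad
\mathsf h=\lambda P\mathsf s+\varrho^{-1}(\mathsf y-\lambda P\mathsf y).
\]
From~\eqref{eq:res} we get
\[
w^{(k+1)}:=z^{(k+1)}+p^{(k+1)}=-\theta\lambda^k(P^k\mathsf h,P^k\mathsf g),\qquad
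y^{(k+1)}+d^{(k+1)}=\theta\lambda^k(P^k\mathsf g,P^k\mathsf h).
\]
Let $X$ and $Y$ be the $16\times8$ matrices with columns $(P^k\mathsf h,P^k\mathsf g)$ and $(P^k\mathsf g,P^k\mathsf h)$, respectively, for $k=0,\dots,7$. By~\eqref{eq:kkt}, it remains to find $H\succ0$ with $HX=Y$.

The matrix $K=X^\top Y$ is symmetric and circulant. With $\widehat v(\vartheta)=\sum_{j=0}^7v_je^{\mathrm ij\vartheta}$, its eigenvalues are
\[
\tfrac12\big(|\widehat{\mathsf g+\mathsf h}(\vartheta)|^2-|\widehat{\mathsf g-\mathsf h}(\vartheta)|^2\big),\qquad \vartheta\in\{0,\pm\tfrac\pi4,\pm\tfrac\pi2,\pm\tfrac{3\pi}4,\pi\},
\]
and this expression is even in $\vartheta$. At $\beta=1$ we have $\mathsf g+\mathsf h=\mathsf y+\mathsf s$ and $\mathsf g-\mathsf h=(\frac14P-I)(\mathsf y-\mathsf s)$. Thus $|\widehat{\mathsf g-\mathsf h}|^2=(\frac{17}{16}-\frac12\cos\vartheta)|\widehat{\mathsf y-\mathsf s}|^2$, and direct evaluation gives:
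\begin{center}
\begin{tabular}{lccccc}
\toprule
$\vartheta$&$0$&$\pi/4$&$\pi/2$&$3\pi/4$&$\pi$\\
\midrule
$|\widehat{\mathsf y-\mathsf s}|^2$&$400$&$142+100\sqrt2$&$36$&$142-100\sqrt2$&$0$\\
$|\widehat{\mathsf g-\mathsf h}|^2$&$225$&$<201$&$38.25$&$<1$&$0$\\
$|\widehat{\mathsf g+\mathsf h}|^2$&$484$&$118+80\sqrt2>231$&$40$&$118-80\sqrt2>4$&$4$\\
\bottomrule
\end{tabular}
\end{center}
So $K\succ0$ at $\beta=1$, and by continuity for all $\beta$ near $1$. In particular, $w^{(k)}\neq0$.

Let $\Pi_X$ be the orthogonal projector onto the range of $X$, and set $H=YK^{-1}Y^\top+I-\Pi_X$. Then $H\succeq0$ and $HX=Y$. If $v^\top Hv=0$, then $v=Xc$ for some $c$ and $0=Y^\top v=Kc$, so $v=0$. Hence $H\succ0$.
\end{proof}

The penalties in this example stay close to $1$, so clipping them to a wide interval has no effect. The same trajectory is produced by the rule $\Psi_2$ of~\cite{zj2} with factor $\beta$, applied at every iteration.

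\subsection{Theoretical Analysis}

The analysis does not wait for the active set to settle. We show that a single round that starts close enough to a solution traps all later iterates, and then that such a round must occur. We first check that rounds keep starting.

\begin{proposition}\label{prop:rounds}
Rule (R1)--(R3) starts infinitely many rounds, and $r^{(k_{j+1})}\le T_{k_j}^{-1/2}$ for all $j$.
\end{proposition}

\begin{proof}
Suppose that (R2) is never applied after some iteration, so that $t$ stays constant. Each use of (R1) reduces the number of penalties different from $1$, and (R3) sets this number to zero. Hence (R3) is eventually applied at every iteration. Then $r^{(k)}\to0$ by~\eqref{eq:fejer}, which triggers (R2), a contradiction. The bound is the test in (R2).
\end{proof}

The next definition says what ``close enough'' means. A radius of active-set stability also appears in the study of first-order methods on degenerate problems in~\cite{diaz}.

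\begin{definition}
The \emph{margin} $\sigma(u^\star)$ of $u^\star\in\mathcal S$ is the smallest nonzero number among $1$ and all $|y_i^\star|$, $z_i^\star-a_i$, $b_i-z_i^\star$. Constraint $i$ is \emph{weakly active} at $u^\star$ if $y_i^\star=0$ and $z_i^\star\in\{a_i,b_i\}$. The number of such constraints is $\nu(u^\star)$.
\end{definition}

If $u\in\Gamma$ and $\|u-u^\star\|<\sigma(u^\star)$, the definition gives
\begin{equation}\label{eq:compat}
y_i\ne0\ \Longrightarrow\ z_i=z_i^\star\in\{a_i,b_i\},\qquad\qquad y_i=0\ \Longrightarrow\ y_i^\star=0 .
\end{equation}
It is shown in~\cite[Theorem~4.9]{zj2} that, after identification, active-set-aware updates do not increase the weighted distance to the solution. Our key observation is that~\eqref{eq:compat} gives the same property for (R1) while the active set is still changing.

\begin{proposition}\label{prop:capture}
Suppose that a round starts at iteration $k$ and that $e=\|u^{(k)}-u^\star\|<\sigma(u^\star)$ for some $u^\star\in\mathcal S$. Then the next round starts at an iteration $k'\le k+\nu(u^\star)+1$, and
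\begin{equation}\label{eq:roundrate}
r^{(k')}\le T_k^{-1/2}\max\{e,r^{(k)}\}.
\end{equation}
Moreover, (R3) is never applied again, and $\|u^{(l)}-u^\star\|\le e$ and $r^{(l)}\le e$ for all $l>k$.
\end{proposition}

\begin{proof}
Let $t=T_k$, and let $k'$ be the first iteration after $k$ at which (R1) is not applied. We claim that
\begin{equation}\label{eq:energy}
\|u^{(l)}-u^\star\|^2_{\rho^{(l)}}\le e^2/t\qquad\text{for }k\le l<k'.
\end{equation}
For $l=k$, \eqref{eq:compat} shows that every nonzero entry of $u^{(k)}-u^\star$ has weight $1/t$, so equality holds.

Assume~\eqref{eq:energy} for some $l$. All weights lie in $[1/t,t]$, so~\eqref{eq:fejer} and~\eqref{eq:res} give
\begin{equation}\label{eq:stay}
\|u^{(l+1)}-u^\star\|\le e,\qquad (r^{(l+1)})^2\le t\,\|u^{(l+1)}-u^{(l)}\|^2_{\rho^{(l)}}\le e^2 .
\end{equation}
Thus~\eqref{eq:compat} applies to $u^{(l+1)}$. Suppose that $l+1<k'$ and $i\in\mathbb F^{(l+1)}$, and consider the contribution of index $i$ to $\|u^{(l+1)}-u^\star\|^2_{\rho^{(l)}}$. If $\rho_i^{(l)}=t$, then $y_i^{(l+1)}=0=y_i^\star$, and the contribution is $t(z_i^{(l+1)}-z_i^\star)^2$. If $\rho_i^{(l)}=1/t$, then $y_i^{(l+1)}\ne0$, so $z_i^{(l+1)}=z_i^\star$, and the contribution is $t(y_i^{(l+1)}-y_i^\star)^2$. In both cases (R1) divides it by $t$. Together with~\eqref{eq:fejer}, this proves~\eqref{eq:energy} for $l+1$.

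For such an index, exactly one of $y_i^{(k)}$ and $y_i^{(l+1)}$ is zero, so $i$ is weakly active by~\eqref{eq:compat}. Each use of (R1) neutralizes at least one new index. Hence $k'-k-1\le\nu(u^\star)$.

At iteration $k'$, either $\sqrt t\,r^{(k')}\le\bar r=r^{(k)}$ or $\mathbb F^{(k')}=\emptyset$. In the second case put $l=k'-1$. By construction, the non-neutral entries of $\rho^{(l)}$ agree with the status of the constraints at iteration $l$, and now also with their status at iteration $k'$. If $\rho_i^{(l)}=t$, then $z_i^{(l)}=z_i^\star=z_i^{(k')}$. If $\rho_i^{(l)}=1/t$, then $y_i^{(l)}=0=y_i^{(k')}$. So $u^{(k')}-u^{(l)}$ vanishes in every entry of weight $t$, and
\begin{equation}\label{eq:quiet}
(r^{(k')})^2\le\|u^{(k')}-u^{(l)}\|^2_{\rho^{(l)}}\le e^2/t .
\end{equation}
This proves~\eqref{eq:roundrate} in both cases. Since $e<1$ and $r^{(k)}\le1$, case (R2) is applied at $k'$. By~\eqref{eq:stay}, the new round again starts within distance $e$ of $u^\star$, and the remaining assertions follow by induction over the rounds.
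\end{proof}

We next give two conditions under which a small residual places an iterate within the margin of some solution. The first uses a standard argument for monotone operators.

\begin{proposition}\label{prop:bounded}
Consider a sequence of solutions of~\eqref{eq:kkt} with $(p_j,d_j)\to0$. Every cluster point of $u_j=(z_j,y_j)$ lies in $\mathcal S$. If $\mathcal S$ is bounded, then so is $\{u_j\}$.
\end{proposition}

\begin{proof}
The map $u(x)=(\Pi_{[a,b]}x,\,x-\Pi_{[a,b]}x)$ is a Lipschitz bijection from $\mathbb R^m$ onto $\Gamma$, with inverse $x=z+y$. Perform the $w$-update from $(z,y)=u(x)$ with $\rho=I$, and set $v(x)=z-Gw$. Then $(w,z,y)$ satisfies~\eqref{eq:kkt} with $p=d=-v(x)$. By~\eqref{eq:mono1} and~\eqref{eq:mono2},
\begin{equation}\label{eq:firm}
\|v(x)-v(x')\|^2\le\langle v(x)-v(x'),x-x'\rangle ,
\end{equation}
so $v$ is single-valued and continuous.

If $u(x)$ also satisfies~\eqref{eq:kkt} with some other $w$, $p$ and $d$, then~\eqref{eq:mono2} gives $\langle v(x)+d,v(x)+p\rangle\le0$. Completing the square, we obtain
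\[
\|v(x)\|\le\tfrac12\|p+d\|+\tfrac12\|p-d\|\le\|(p,d)\| .
\]
It follows that $v(x)=0$ if and only if $u(x)\in\mathcal S$, and that $v(x_j)\to0$ for $x_j=z_j+y_j$. This proves the first claim.

Suppose that $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to h$ along a subsequence. Dividing $\langle v(x_j)-v(x),x_j-x\rangle\ge0$ by $\|x_j\|$ and passing to the limit gives $\langle v(x),h\rangle\le0$ for every $x$. If $v(x^\star)=0$ and $s>0$, then~\eqref{eq:firm} yields $\|v(x^\star+sh)\|^2\le s\langle v(x^\star+sh),h\rangle\le0$. Hence $\mathcal S$ is unbounded.
\end{proof}

The second condition allows unbounded solution sets and is quantitative.

\begin{definition}
Problem~\eqref{eq:prob} is of \emph{type Q} if $f$ is piecewise linear-quadratic. It is of \emph{type C} if $f$ is strongly convex with a Lipschitz gradient in a neighborhood of some $w^\star\in\mathcal W$.
\end{definition}

Neither type restricts $G$. Type Q contains all convex QPs, and type C contains the objectives of~\cite[Theorem~1]{zj1}. A convex QP with a minimizer satisfies Assumption~\ref{ass}: it has multipliers, so its $w$-update minimizes a quadratic that is bounded below.

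We use two classical facts. By Hoffman's bound~\cite{hoffman}, the distance from $x$ to a nonempty polyhedron $\{x':Ax'\le c\}$ is at most $\kappa\|(Ax-c)_+\|$, where $\kappa$ depends only on $A$. Robinson's theorem~\cite[Proposition~1]{robinson} concerns a set-valued map $\Phi$ whose graph is a finite union of polyhedra. It gives $\kappa$ such that, for all sufficiently small $\xi$, every point of $\Phi(\xi)$ is within $\kappa\|\xi\|$ of a point of $\Phi(0)$. In particular, $\Phi(0)$ is nonempty if such a $\Phi(\xi)$ is.

\begin{proposition}\label{prop:eb}
For a problem of type Q or C, there are $\delta>0$ and $L\ge1$ with the following property. Whenever~\eqref{eq:kkt} holds with $r=\|(p,d)\|\le\delta$, we have $\dist(w,\mathcal W)\le Lr$, and some $u^\star\in\mathcal S$ satisfies
\[
\|u-u^\star\|\le Lr\qquad\text{and}\qquad\|u-u^\star\|<\sigma(u^\star).
\]
\end{proposition}

\begin{proof}
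All constants in this proof depend only on the problem. We first show that $\mathcal S$ is a finite union of polyhedra and that, for small $r$,
\begin{equation}\label{eq:eb}
\dist(w,\mathcal W)+\dist(u,\mathcal S)=O(r).
\end{equation}
For type Q, the graph of $\partial f$ is a finite union of polyhedra~\cite[Proposition~12.30]{rw}. The same is then true of the graph of the map from $(p,d)$ to the solutions of~\eqref{eq:kkt}, and Robinson's theorem applies.

For type C, we have $\mathcal W=\{w^\star\}$ and $\mathcal S=\{z^\star\}\times\mathcal Y$, where
\[
\mathcal Y=\{y\in N(z^\star):G^\top y=-\nabla f(w^\star)\}
\]
is a polyhedron. Put $\varepsilon=\|w-w^\star\|$ and fix $y^\circ\in\mathcal Y$. By~\eqref{eq:kkt}, $w$ minimizes $f+\langle d,G\,\cdot\rangle$ over $\{w':Gw'-p\in[a,b]\}$. By Hoffman's bound, this set contains a point within $O(r)$ of $w^\star$. Hence $f(w)-f(w^\star)\le O(r)(1+\varepsilon)$. Also $\langle y^\circ,G(w-w^\star)\rangle\le\langle y^\circ,p\rangle$, because $y^\circ\in N(z^\star)$. The convex function $f+\langle y^\circ,G\,\cdot\rangle$ is minimal at $w^\star$ and strongly convex nearby, so for some $c>0$
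\[
c\min\{\varepsilon,\varepsilon^2\}\le O(r)(1+\varepsilon).
\]
Therefore $\varepsilon\to0$ uniformly as $r\to0$. For small $r$, $z$ is then close enough to $z^\star$ that $y\in N(z)\subseteq N(z^\star)$. Hoffman's bound gives $y^\star\in\mathcal Y$ with
\[
\|y-y^\star\|=O(\|G^\top y+\nabla f(w^\star)\|)=O(\varepsilon+r).
\]
By local strong convexity and~\eqref{eq:mono1}, for some $c'>0$,
\[
c'\varepsilon^2\le-\langle y+d-y^\star,z+p-z^\star\rangle\le-\langle y-y^\star,p\rangle-\langle d,G(w-w^\star)\rangle=O\big(r(\varepsilon+r)\big).
\]
Thus $\varepsilon=O(r)$, and~\eqref{eq:eb} follows.

The nearest solution may have a tiny margin, so we now replace it by a better one. Let $\ell_1,\dots,\ell_q$, with $q\le3m$, be the affine functions $y_i$, $z_i-a_i$ and $b_i-z_i$, omitting infinite bounds. Apply Robinson's theorem, with common constants, to the finitely many maps
\[
\Phi_J(\xi)=\{u'\in\mathcal S:\ell_j(u')=\xi_j\text{ for }j\in J\},\qquad J\subseteq\{1,\dots,q\}.
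\]
Suppose that $u'\in\mathcal S$ and that $\|u-u'\|$ is small but at least $\sigma(u')$. Then $0<|\ell_s(u')|\le\|u-u'\|$ for some $s$. Let $J$ consist of $s$ and all $j$ with $\ell_j(u')=0$. We obtain $u''\in\Phi_J(0)$ with $\|u-u''\|\le(1+\kappa)\|u-u'\|$, and strictly more of the $\ell_j$ vanish at $u''$ than at $u'$.

Start from a nearest solution and repeat this step. It can be taken at most $q$ times, and all distances stay below $(1+\kappa)^q\dist(u,\mathcal S)=O(r)$. For small $\delta$ every step is therefore justified, and the last point is the required $u^\star$.
\end{proof}

We can now prove our main result. When $u^{(k)}$ converges to $u^\infty$, we measure the total error by
\[
E^{(k)}=\dist(w^{(k)},\mathcal W)+\|u^{(k)}-u^\infty\|+r^{(k)} .
\]

\begin{theorem}\label{thm:main}
Suppose that Problem~\eqref{eq:prob} is of type Q, or is of type C, or has a bounded set $\mathcal S$. Run~\eqref{eq:admm} from any starting point with rule (R1)--(R3) and $T_k\to\infty$. Then $u^{(k)}$ converges to some $u^\infty\in\mathcal S$, and $r^{(k)}\to0$. Put $\nu=\nu(u^\infty)$. There is $C>0$ such that the following hold for all large $j$.
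\begin{itemize}
\item[(i)] We have $k_{j+1}-k_j\le\nu+1$ and $r^{(k_{j+1})}\le T_{k_j}^{-1/2}$.
\item[(ii)] If the problem is of type Q or C, then
\[
r^{(k_{j+1})}\le C\,T_{k_j}^{-1/2}\,r^{(k_j)}\qquad\text{and}\qquad E^{(k)}\le C\,r^{(k_j)}\quad\text{for all }k\ge k_j .
\]
\item[(iii)] We have $k_{j+1}=k_j+1$ and $r^{(k_j+1)}\le C\,T_{k_j}^{-1}\,r^{(k_j)}$ in each of these cases:
\begin{itemize}
\item[(a)] the problem is of type Q or C and the support of $y^{(k)}$ is eventually constant, as happens when $\nu=0$;
\item[(b)] the problem is of type C and the rows $G_i$ with $z_i^\infty\in\{a_i,b_i\}$ are linearly independent, as happens when $G=I$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:rounds}, $r^{(k_j)}\to0$. If $\mathcal S$ is bounded, then $\{u^{(k_j)}\}$ is bounded by Proposition~\ref{prop:bounded}. For types Q and C, some round starts within the margin of a solution by Proposition~\ref{prop:eb}, and boundedness follows from Proposition~\ref{prop:capture}.

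In all cases $\{u^{(k_j)}\}$ has a cluster point $u^\infty$, which lies in $\mathcal S$ by Proposition~\ref{prop:bounded}. We may therefore apply Proposition~\ref{prop:capture} with $u^\star=u^\infty$ and arbitrarily small $e$. This proves $u^{(k)}\to u^\infty$ and $r^{(k)}\to0$. Together with Proposition~\ref{prop:rounds}, it also proves (i).

For the rest of the proof, let the problem be of type Q or C. Let $k=k_j$ be large and put $t=T_k$. Take the solution $u^\star$ that Proposition~\ref{prop:eb} assigns to $u^{(k)}$, so that $e=\|u^{(k)}-u^\star\|\le Lr^{(k)}$. The first bound in (ii) follows from~\eqref{eq:roundrate}. All later iterates, and hence $u^\infty$, lie within $e$ of $u^\star$. For $l\ge k$ we thus have $\|u^{(l)}-u^\infty\|\le2e$, $r^{(l)}\le Lr^{(k)}$ and $\dist(w^{(l)},\mathcal W)\le Lr^{(l)}$. This is the second bound.

In case (iii)(a), $\mathbb F^{(k+1)}$ is empty, so the next round starts at $k+1$. No entry of $\rho^{(k)}$ is neutral. By the argument leading to~\eqref{eq:quiet}, only entries of weight $1/t$ change in this step. Hence
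\[
(r^{(k+1)})^2=t^{-1}\|u^{(k+1)}-u^{(k)}\|^2_{\rho^{(k)}}\le e^2/t^2,
\]
as required. If $\nu=0$, then~\eqref{eq:compat} shows that $y^{(k)}$ and $y^\infty$ eventually have the same support.

In case (iii)(b), $\mathcal S$ is the single point $u^\star=u^\infty$. Let $\mathbb A$ be the support of $y^{(k)}$ and $\mathbb I$ its complement. Put $\hat z=z^{(k+1)}+p^{(k+1)}$, $\hat y=y^{(k+1)}+d^{(k+1)}$, and
\[
\xi=(y^{(k)}_{\mathbb A}-y^\star_{\mathbb A},\ z^{(k)}_{\mathbb I}-z^\star_{\mathbb I}),\qquad
\hat\xi=(\hat y_{\mathbb A}-y^\star_{\mathbb A},\ \hat z_{\mathbb I}-z^\star_{\mathbb I}).
\]
We have $\hat y-y^{(k)}=\rho^{(k)}(\hat z-z^{(k)})$. By~\eqref{eq:compat}, $\|\xi\|=e$ and
\begin{equation}\label{eq:otherhalf}
(\hat z_{\mathbb A}-z^\star_{\mathbb A},\ \hat y_{\mathbb I}-y^\star_{\mathbb I})=(\hat\xi-\xi)/t .
\end{equation}
Let $\varepsilon=\|w^{(k+1)}-w^\star\|$, which is small by (ii). Local strong convexity gives
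\[
c\,\varepsilon^2\le-\langle\hat y-y^\star,\hat z-z^\star\rangle=\langle\hat\xi,\xi-\hat\xi\rangle/t .
\]
The last inner product is thus nonnegative, which implies $\|\xi-\hat\xi\|\le e$, and so $c\,\varepsilon^2\le\|\hat\xi\|\,e/t$. On the other hand, $\hat z-z^\star=G(w^{(k+1)}-w^\star)$ and
\[
G_{\mathbb A}^\top(\hat y_{\mathbb A}-y^\star_{\mathbb A})=\nabla f(w^\star)-\nabla f(w^{(k+1)})-G_{\mathbb I}^\top(\hat y_{\mathbb I}-y^\star_{\mathbb I}).
\]
The rows of $G_{\mathbb A}$ are independent by~\eqref{eq:compat}, so $\|\hat\xi\|=O(\varepsilon+e/t)$. Combining the two estimates gives $\varepsilon=O(e/t)$ and $\|\hat\xi\|=O(e/t)$. By~\eqref{eq:otherhalf}, also $\|(\hat z,\hat y)-u^\star\|=O(e/t)$.

It remains to bound the new state. From~\eqref{eq:res} and~\eqref{eq:compat},
\[
\hat\xi_i=\begin{cases}
(y_i^{(k+1)}-y_i^\star)+t\,(z_i^{(k+1)}-z_i^\star),&i\in\mathbb A,\\
(z_i^{(k+1)}-z_i^\star)+t\,(y_i^{(k+1)}-y_i^\star),&i\in\mathbb I.
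\end{cases}
\]
In each line the two terms have a nonnegative product by~\eqref{eq:mono1}, so $\|u^{(k+1)}-u^\star\|\le\|\hat\xi\|$. We conclude that
\[
r^{(k+1)}=\|(\hat z,\hat y)-u^{(k+1)}\|=O(e/t)=O(r^{(k)}/t).
\]
For large $t$ this gives $\sqrt t\,r^{(k+1)}\le\bar r\le1$, so the next round starts at $k+1$.
\end{proof}

Particular schedules turn the theorem into explicit rates.

\begin{corollary}\label{cor:rates}
Let the problem be of type Q or C.
\begin{itemize}
\item[(a)] If $T_k=\beta^k$ with $\beta>1$, then
\[
E^{(k)}\le\exp\Big(-\frac{\log\beta}{4(\nu+1)}\,k^2+O(k)\Big).
\]
In the cases of Theorem~\ref{thm:main}(iii), $E^{(k)}\le\exp\big(-\frac{\log\beta}{2}k^2+O(k)\big)$.
\item[(b)] If $T_k=\exp(2^k)$, then $E^{(k)}=O\big(\exp(-2^{k-2\nu-3})\big)$.
\item[(c)] If $T_k=k+1/r^{(k)}$, with termination if $r^{(k)}=0$, then $r^{(k+1)}=O\big((r^{(k)})^2\big)$ in the cases of Theorem~\ref{thm:main}(iii).
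\end{itemize}
\end{corollary}

\begin{proof}
Let the theorem hold for $j\ge j_0$, and let $k_J\le k<k_{J+1}$. The gaps $k_{j+1}-k_j$ are at most $\nu+1$, so
\[
\sum_{j_0\le j<J}k_j\ge\frac1{\nu+1}\sum_{j_0\le j<J}k_j(k_{j+1}-k_j)=\frac{k^2}{2(\nu+1)}-O(k).
\]
Multiplying the contraction factors in (ii), or those in (iii), gives (a). For (b), use $E^{(k)}\le Cr^{(k_J)}\le CT_{k_{J-1}}^{-1/2}$ and $k_{J-1}\ge k-2\nu-2$. Part (c) follows from (iii) and $T_k^{-1}\le r^{(k)}$.
\end{proof}

The coefficient $\frac12\log\beta$ cannot be improved by any rule that keeps the penalties in $[\beta^{-k},\beta^k]$. To see this, take $f(w)=\frac12w^2$, $G=1$, $[a,b]=[-1,1]$ and $u^{(0)}=(\frac12,0)$. Then $y^{(k)}=0$ and $w^{(k+1)}=z^{(k+1)}=z^{(k)}/(1+1/\rho^{(k)})$, whence
\[
w^{(k)}\ge\tfrac12\prod_{l<k}(1+\beta^l)^{-1}\ge\exp\big(-\tfrac{\log\beta}{2}k^2-O(k)\big).
\]

Part (i) of the theorem requires no smoothness or growth of $f$. For a nondecreasing schedule and large $k$, it gives
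\[
\min_{k\le l\le k+\nu}r^{(l)}\le T_{k-\nu-1}^{-1/2}.
\]
For example, $T_k=e^{k^2}$ makes the best residual $e^{-\Omega(k^2)}$. Boundedness of $\mathcal S$ was used only to keep the rounds from drifting to infinity, and storing one extra vector achieves the same.

\begin{corollary}\label{cor:checkpoint}
Modify the method as follows. When a round starts and no checkpoint is stored, store $u^{(k)}$ as the checkpoint. While one is stored, first test at each iteration whether $u^{(k)}$ is farther than $1$ from it or (R3) is about to be applied. If so, replace $u^{(k)}$ by the checkpoint, erase the checkpoint, and take the next step with $\rho^{(k)}=I$. Then the convergence statement and part (i) of Theorem~\ref{thm:main} hold for every problem satisfying Assumption~\ref{ass}.
\end{corollary}

\begin{proof}
The steps taken with no checkpoint stored form a single ADMM trajectory with $\rho=I$. This trajectory is bounded and contains all checkpoints, so all rounds start in a bounded set. Proposition~\ref{prop:rounds} still holds, since a last round could be followed by at most one replacement.

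If there were infinitely many checkpoints, they would cluster at some $u^\star\in\mathcal S$ by Proposition~\ref{prop:bounded}. One of them would lie within $\sigma(u^\star)/2\le1/2$ of $u^\star$. By Proposition~\ref{prop:capture} it would never be erased, a contradiction. Hence the unmodified rule runs from some iteration on, with $\{u^{(k_j)}\}$ bounded, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

Finally, we return to the multiplicative rule. Proposition~\ref{prop:example} shows that its sign assumption cannot simply be deleted. With that assumption kept, the rate of~\cite{zj1} holds on both of our problem classes.

\begin{theorem}\label{thm:old}
Let the problem be of type Q or C, and run~\eqref{eq:admm} with rule~\eqref{eq:old}. Suppose that $\sign y^{(k)}=\sign y^\star$ for some $u^\star\in\mathcal S$ and all large $k$. Then $u^{(k)}$ converges to a point of $\mathcal S$, and
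\[
E^{(k)}\le\exp\big(-\tfrac{\log\beta}2k^2+O(k)\big),\qquad\beta=\min\{\mu_2,1/\mu_1\}^\alpha .
\]
\end{theorem}

\begin{proof}
Let $\mathbb A$ be the support of $y^\star$ and $\mathbb I$ its complement. For large $k$ we have $z_{\mathbb A}^{(k)}=z_{\mathbb A}^\star$ and $y^{(k)}_{\mathbb I}=0=y^\star_{\mathbb I}$. The remaining entries of $u^{(k)}$ have weights $1/\rho_i^{(k)}$ for $i\in\mathbb A$ and $\rho_i^{(k)}$ for $i\in\mathbb I$. These weights decrease under~\eqref{eq:old}, and their maximum $\omega_k$ is $O(\beta^{-k})$. By~\eqref{eq:fejer}, $\|u^{(k)}-u^\star\|_{\rho^{(k)}}$ is eventually nonincreasing, and every $u'\in\mathcal S$ satisfies
\begin{equation}\label{eq:oldstep}
(r^{(k+1)})^2\le\omega_k\|u^{(k+1)}-u^{(k)}\|^2_{\rho^{(k)}}\le\omega_k\|u^{(k)}-u'\|^2_{\rho^{(k)}} .
\end{equation}
Taking $u'=u^\star$ shows that $r^{(k)}\to0$.

Now let $u'$ be the solution that Proposition~\ref{prop:eb} assigns to $u^{(k)}$. By~\eqref{eq:compat}, $u^{(k)}-u'$ vanishes in the entries $z_{\mathbb A}$ and $y_{\mathbb I}$. So~\eqref{eq:oldstep} gives $r^{(k+1)}\le L\omega_kr^{(k)}$. This yields the stated rate for $r^{(k)}$ and for $\dist(w^{(k)},\mathcal W)$.

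Once $r^{(k)}\le\eta$, all $\phi_i$ equal $1$, so the penalties and their inverses grow at most geometrically. By~\eqref{eq:res}, $\|u^{(k+1)}-u^{(k)}\|\le e^{O(k)}r^{(k+1)}$. Summing over the tail shows that $u^{(k)}$ converges at the same rate, and its limit lies in $\mathcal S$ by Proposition~\ref{prop:bounded}.
\end{proof}

\section{Implementation Aspects}\label{sec:impl}

Rule (R1)--(R3) costs $O(m)$ operations per iteration and uses no constants of the problem. For a QP, each iteration solves one linear system. Steps under (R3) can share a single factorization, while (R1) and (R2) require a new one. Any fixed positive diagonal matrix can take the place of $I$ as the neutral penalty, by rescaling the constraints.

As in~\cite{zj1}, the superlinear rates assume exact arithmetic and an unbounded penalty range. The scalar example above shows that an unbounded range is necessary. Propositions~\ref{prop:rounds}, \ref{prop:capture} and~\ref{prop:eb} do not use $T_k\to\infty$, however, so they also cover clipped penalties. Consider a problem of type Q or C and a constant schedule $T_k=T>\max\{\delta^{-2},L^2\}$. Every round after the first then starts with $r^{(k_j)}\le\delta$, lasts at most $m+1$ iterations, and multiplies the residual by at most $L/\sqrt T$. Thus the arbitrarily small linear factor obtained in~\cite{zj2} is available without strong convexity, full row rank or strict complementarity.

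\section{Conclusion}\label{sec:conclusion}

A three-level choice of per-constraint penalties makes ADMM globally and superlinearly convergent on every solvable convex QP, whether or not the active set settles. The multiplicative rule achieves the same order of convergence when the signs are identified, but it can be merely linear when they are not.

Our rates are asymptotic, and we have not tested the rule numerically. We do not know whether the factor $\nu+1$ in Corollary~\ref{cor:rates} is necessary on degenerate problems. Our results also leave open whether rule~\eqref{eq:old}, applied at every iteration, converges from every starting point.

\begin{thebibliography}{99}
\bibitem{boyd} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Foundations and Trends in Machine Learning}, 3(1):1--122, 2011.
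\bibitem{osqp} B.~Stellato, G.~Banjac, P.~Goulart, A.~Bemporad, and S.~Boyd. OSQP: an operator splitting solver for quadratic programs. \emph{Mathematical Programming Computation}, 12(4):637--672, 2020.
\bibitem{superadmm} P.~C.~N.~Verheijen, D.~Goswami, and M.~Lazar. SuperADMM: solving quadratic programs faster with dynamic weighting ADMM. arXiv:2506.11608, 2025.
\bibitem{zj1} A.~Zaupa and M.~Johansson. An adaptive multi-parameter ADMM algorithm for embedded MPC. arXiv:2609.12992, 2026.
\bibitem{zj2} A.~Zaupa and M.~Johansson. Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation. arXiv:2612.18827, 2026.
\bibitem{rockafellar} R.~T.~Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Mathematics of Operations Research}, 1(2):97--116, 1976.
\bibitem{hik} M.~Hinterm\"uller, K.~Ito, and K.~Kunisch. The primal-dual active set strategy as a semismooth Newton method. \emph{SIAM Journal on Optimization}, 13(3):865--888, 2002.
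\bibitem{dyf} H.~Dan, N.~Yamashita, and M.~Fukushima. A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions. \emph{Mathematics of Operations Research}, 27(4):743--754, 2002.
\bibitem{diaz} M.~D\'iaz, P.~Izquierdo Lehmann, H.~Lu, and J.~Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436, 2026.
\bibitem{hoffman} A.~J.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49(4):263--265, 1952.
\bibitem{robinson} S.~M.~Robinson. Some continuity properties of polyhedral multifunctions. \emph{Mathematical Programming Study}, 14:206--214, 1981.
\bibitem{rw} R.~T.~Rockafellar and R.~J-B~Wets. \emph{Variational Analysis}. Springer, 1998.
\end{thebibliography}

\end{document}
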